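# Hyperparameter Estimation without a Noise Model for Regularized System Identification with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized cross validation (GCV) needs no noise variance, and it is asymptotically optimal for white noise and a fixed model order. This paper constructs a criterion that needs no noise model at all. The input must be stationary Gaussian, with known spectrum, and available on a window that extends the output record on both sides. The criterion is then an exactly unbiased estimate of the validation error, for every stable system, data length $N$, model order $n$ and disturbance independent of the input. Its minimizer satisfies an oracle inequality with leading constant one. In particular, suppose that the system gain is bounded, the noise is Gaussian, the input spectrum and the unknown noise covariance are bounded above and below, and $n\le\gamma N$ with $\gamma<1$. Then the root mean squared error is within $N^{-1/2+o(1)}$ of the best in a whole polynomial kernel family, such as TC or DC. In the same regime, examples show that GCV, leave-one-out cross validation and empirical Bayes can be suboptimal with white noise and inconsistent with colored noise.

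**Keywords:** Regularized system identification, Generalized cross validation, Unbiased risk estimation, Colored noise, Oracle inequality

## 1. INTRODUCTION

Kernel-based regularization estimates a long impulse response by penalized least squares (Pillonetto and De Nicolao, 2010; Chen et al., 2012; Pillonetto et al., 2014). The user first selects a family of kernel matrices and then estimates its hyperparameter. The second step should find the model that would predict best in a new experiment.

The usual tools are empirical Bayes (EB), Stein's unbiased risk estimator (SURE), leave-one-out cross validation (PRESS) and GCV (Golub et al., 1979; Li, 1986; Pillonetto and Chiuso, 2015). Mu et al. (2018) proved that the GCV hyperparameter converges to the best one in the mean squared error sense, and they stressed that GCV does this without the noise variance. Mu et al. (2021) treated PRESS. These results assume white noise and a fixed order $n$. Real disturbances are seldom white, and regularization matters most when $n$ is comparable with $N$. The simulations of Mu et al. (2018), for instance, include $n=200$ and $N=500$.

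For $n$ proportional to $N$, GCV tunes ridge regression optimally when the regression rows are independent (Patil et al., 2021; see also Shinkyu, 2026). Bellec (2023) estimates the out-of-sample error for independent Gaussian rows and any noise independent of them. Corrections of GCV are known for rotationally invariant designs (Luo et al., 2024) and for designs with Kronecker covariance (Atanasov et al., 2024). The latter requires the noise to share the correlation of the regressors. None of these settings contains a matrix of lagged inputs. SURE can handle colored noise, but it then needs the noise covariance (e.g., Murin and Gramfort, 2026).

In this paper, Stein's identity (Stein, 1981) is applied to the input, whose distribution the experimenter chooses, instead of the noise. There are three results.

1. For a Gaussian input of known spectrum, available on an extended window, an explicit criterion is exactly unbiased for the validation error under any disturbance independent of the input (Theorem 1).
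2. Under boundedness conditions, its minimizer is almost as good as the best well-conditioned candidate, also for $n\ge N$ and for an estimated input spectrum (Theorem 2). If $n\le\gamma N$ with $\gamma<1$ and the input spectrum is bounded below, no conditioning restriction is needed (Corollary 1).
3. GCV, PRESS and EB can all fail when $n$ is proportional to $N$ (Theorem 3).

Two ideas have earlier sources. Goldenshluger and Polyak (1993) used random regressors to estimate parameters under arbitrary noise. Bellec (2023), the closest work in method, uses Gaussian integration by parts in the design. The new step is an exact solution of the equation that this integration produces for convolution models.

Section 2 describes the setting. Section 3 derives and analyzes the criterion. Section 4 compares it with GCV, PRESS and EB, and Section 5 concludes.

## 2. KERNEL-BASED REGULARIZATION METHODS

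### 2.1 Problem Statement

The data are generated by
$$y(t)=(g*u)(t)+v(t),\qquad t=1,\dots,N, \tag{1}$$
where $g=(g_k)_{k\ge1}$ is absolutely summable, with frequency response $G$. It need not have finite length. The vectors $Y,V\in\mathbb R^N$ collect $y(t)$ and $v(t)$.

**Assumption 1.** The input is a zero-mean stationary Gaussian process with autocovariance $r$, $r(0)>0$, and bounded spectral density $S$. It is independent of $V$, and it is available for $2-n-N\le t\le 2N-2$.

Input samples that do not affect $Y$ need only be generated, not applied. If $g_k=0$ for $k>n$ and $S$ is known, the samples outside $[1-n,N-1]$ can be simulated from their conditional distribution, so no extra data are needed.

For a real sequence $b$ with Fourier transform $\hat b$, define
$$\|b\|_S^2=\frac1{2\pi}\int_{-\pi}^{\pi}|\hat b|^2S\,d\omega=E\,(b*u)(t)^2,$$
with inner product $\langle\cdot,\cdot\rangle$. Finite vectors are extended by zeros. The loss of an estimate $\hat\theta\in\mathbb R^n$ is
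$$L=\|\hat\theta-g\|_S^2. \tag{2}$$
This is its excess prediction error in an independent experiment. For unit white input it is the squared impulse response error.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $|a|_*=\max_\omega|\hat a(\omega)|\ge|a|$.

### 2.2 Regularized Least Squares Methods

Let $\Phi_{tk}=u(t-k)$ for $1\le t\le N$ and $1\le k\le n$, and let $\Sigma=E\Phi^T\Phi/N\succ0$. For a kernel $P\succeq0$ and a weight $0\prec W\preceq I$, the regularized estimate is
$$\hat\theta=AY,\qquad A=R\Phi^TW,\qquad R=(I+P\Phi^TW\Phi)^{-1}P. \tag{3}$$
The noise variance is absorbed into the scale of $P$. The usual choice is $W=I$, and other weights allow a prefilter to be tuned as well. The matrix $R$ is positive semidefinite, with $R\preceq P$ and $R\Phi^TW\Phi R\preceq R$.

### 2.3 Kernel Design

**Assumption 2.** The entries of $P(\eta)$ and $W(\eta)$ are polynomials of degree at most $D\ge1$ in $\eta\in\Omega\subset\mathbb R^p$.

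The set $\Omega$ need not be compact, and $P(\eta)$ may be singular. The kernels
$$\text{TC: }P_{jk}=c\,\alpha^{\max(j,k)},\qquad \text{DC: }P_{jk}=c\,\alpha^{(j+k)/2}\rho^{|j-k|}$$
of Chen et al. (2012), with $c\ge0$, $0\le\alpha\le1$ and $|\rho|\le1$, qualify with $\eta=(c,\sqrt\alpha,\rho)$ and $D=2n+1$.

## 3. HYPERPARAMETER ESTIMATION

### 3.1 An Exactly Unbiased Criterion

Regard the columns $A_t$ of $A$ as sequences on $\mathbb Z$, and average $A$ along its antidiagonals:
$$\bar A_{kt}=\frac1N\sum_{s=1}^NA_{k+t-s,\,s},\qquad k\in\mathbb Z.$$
Put $B=A-\bar A/2$ and $\tilde\theta=BY$. The proposed criterion is
$$\mathcal F=\frac{|Y|^2}N+\hat\theta^T\Sigma\hat\theta-\frac2N\sum_{t,k}y(t)\Big[\tilde\theta_k\,u(t-k)-\sum_s r(t-k-s)\frac{\partial\tilde\theta_k}{\partial u(s)}\Big]. \tag{4}$$
The derivative is taken with $Y$ fixed. All sums are finite, and (4) depends only on the data and $S$.

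**Theorem 1.** Let Assumption 1 hold. Let $\hat\theta=AY$, where $A$ is a continuously differentiable function of $\Phi$, and $A$ and its first derivatives grow at most polynomially. This includes (3). Then, for all $n$, $N$, $g$ and $V$,
$$E[\mathcal F\mid V]=E[L\mid V]+|V|^2/N. \tag{5}$$

*Remark 1.* The disturbance may be colored, nonstationary or deterministic. Averaging over the input is unavoidable in this generality. For a fixed input, the pairs $(g+b,V-\Phi b)$, $b\in\mathbb R^n$, produce the same data but different values of $L+|V|^2/N$.

**Proof.** Fix $V$. Define $(T_tb)_s=b_{t-s}$. Since $S$ is even, $T_t$ is a self-adjoint isometry for $\|\cdot\|_S$. For $a\in\mathbb R^N$, put $a\star b=\sum_ta_tT_tb$.

Let $\mathcal E$ be the span of $T_1g,\dots,T_Ng$ and the unit impulses $e_s$ in the window of Assumption 1. It has an orthonormal basis $h_1,\dots,h_m$ with $m\le n+4N$. There is a standard Gaussian vector $x$ in $\mathcal E$ such that
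$$u(s)=\langle x,e_s\rangle,\qquad y(t)=\langle x,T_tg\rangle+v(t).$$
Write $\partial_i$ for the derivative in $x$ along $h_i$, and define
$$f=\frac1N\,Y\star BY,\qquad f_i^0=\frac1N\,Y\star(\partial_iB)Y.$$
Both take values in $\mathcal E$. Since $\langle e_s,e_{s'}\rangle=r(s-s')$, formula (4) reads
$$\mathcal F=|Y|^2/N+\|\hat\theta\|_S^2-2\langle x,f\rangle+2\sum_i\langle h_i,f_i^0\rangle. \tag{6}$$

The full divergence of $f$ also includes the dependence of $Y$ on $x$. From $\partial_iy(t)=\langle h_i,T_tg\rangle$ we obtain
$$\operatorname{div}f-\sum_i\langle h_i,f^0_i\rangle=\frac1N\sum_t\big\langle T_tg,\;T_tBY+Y\star B_t\big\rangle=\langle g,(B+\bar B)Y\rangle,$$
where the last step uses $(T_tT_sB_t)_k=B_{k+s-t,\,t}$.

Antidiagonal averaging is idempotent. Hence $\bar B=\bar A/2$ and $B+\bar B=A$, so the last expression is $\langle g,\hat\theta\rangle$. With $\Lambda(f)=\langle x,f\rangle-\operatorname{div}f$, equation (6) becomes
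$$\mathcal F=L+|Y|^2/N-\|g\|_S^2-2\Lambda(f). \tag{7}$$
Gaussian integration by parts gives $E\Lambda(f)=0$. Also $E|Y|^2/N=\|g\|_S^2+|V|^2/N$, which proves (5). ∎

### 3.2 An Oracle Inequality

Minimizing $\mathcal F$ requires control of its error for all hyperparameters at once. We consider the set
$$\Omega_K=\{\eta\in\Omega:\ \|\Sigma^{1/2}R(\eta)\Sigma^{1/2}\|\le K/N\}.$$
Membership can be checked from the input and $\Sigma$. The set contains every $\eta$ with $P(\eta)\preceq K\Sigma^{-1}/N$ and every $\eta$ with $\Phi^TW\Phi\succeq N\Sigma/K$.

To allow an estimated input spectrum, let $\widehat{\mathcal F}$ denote (4) with $r$ and $\Sigma$ computed from an even function $\hat S$ satisfying
$$|\hat S-S|\le\varepsilon S,\qquad 0\le\varepsilon\le1.$$
Both $\hat S$ and $\varepsilon$ may depend on the data. A known spectrum corresponds to $\varepsilon=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold. Let $\sigma>0$, $0<\delta<1$ and $K\ge2$ satisfy
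$$p\log(2DN)+\log\frac1\delta\le K,\quad \|E\,\Phi\Sigma^{-1}\Phi^T\|\le KN,\quad |G|^2S\le K\sigma^2,\quad W(\eta)\succeq I/K. \tag{8}$$
There is an absolute constant $C$ such that, in each case below, with probability at least $1-\delta$ the stated bound holds for all $\eta,\hat\eta\in\Omega_K$ with $\widehat{\mathcal F}(\hat\eta)\le\widehat{\mathcal F}(\eta)+\sigma^2/N$.

(i) If $V$ is zero-mean Gaussian and $\sigma^2I\preceq\operatorname{Cov}V\preceq K\sigma^2I$, then
$$\sqrt{L(\hat\eta)}\le\sqrt{L(\eta)}+K^C\sigma\,(N^{-1/2}+\varepsilon). \tag{9}$$

(ii) If $W=I$ and $V$ is any fixed vector with $|V|_*^2\le KN\sigma^2$, then
$$L(\hat\eta)\le L(\eta)+K^C\sigma^2(N^{-1/2}+\varepsilon). \tag{10}$$

*Remark 2.* If $0<s_-\le S\le s_+$, the second condition in (8) holds for $K\ge(s_+/s_-)\,n/N$, because $E\,a^T\Phi\Sigma^{-1}\Phi^Ta\le n(s_+/s_-)|a|^2$.

The proof uses two lemmas. The first collects known facts.

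**Lemma 1.** Let $x$ be a standard Gaussian vector and let $\tau\ge1$.

(a) Let $X=\sum_ix_iE_i$ be $N\times n$, and let $\nu$ bound both $\|\sum E_iE_i^T\|$ and $\|\sum E_i^TE_i\|$. Then $\|X\|^2\le2\nu(\tau+\log(n+N))$ with probability at least $1-e^{-\tau}$ (Tropp, 2012).

(b) If $\xi(x)$ is affine with Lipschitz constant $\lambda$, then $\big||\xi|-(E|\xi|^2)^{1/2}\big|\le\lambda(1+\sqrt{2\tau})$ with probability at least $1-2e^{-\tau}$. This combines Gaussian concentration and the Poincaré inequality (Boucheron et al., 2013).

(c) If $a\in\mathbb R^N$ is zero-mean Gaussian with covariance at most $\lambda I$, then $|a|_*^2\le C\lambda N(\tau+\log N)$ with probability at least $1-e^{-\tau}$. This follows from Bernstein's inequality for trigonometric polynomials and a union bound over a grid of spacing $1/N$.

(d) Any $M\ge p$ polynomials of degree at most $D'$ in $p$ variables have at most $(8eD'M/p)^p$ sign patterns in $\{-,0,+\}^M$ (Warren's bound; Goldberg and Jerrum, 1995).

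The second lemma is a localized consequence of the Gaussian change of variables of Ramer (1974).

**Lemma 2.** Let $x$ be standard Gaussian in $\mathbb R^m$, let $f:\mathbb R^m\to\mathbb R^m$ be continuously differentiable, and let $0<\varrho\le1$. Suppose that $|f|\le b$ and $\|\nabla f\|_F\le b$ within distance $\varrho$ of a measurable set $\mathcal G$. Then
$$\Pr\{x\in\mathcal G,\ |\Lambda(f)|>2b(\tau+1)/\varrho\}\le2e^{-\tau}.$$

**Proof.** Let $s=\pm\varrho/(2b)$. Two points of $\mathcal G$ with the same image under $x\mapsto x+sf(x)$ are at most $\varrho$ apart. On the segment between them $sf$ is $1/2$-Lipschitz, so they coincide. The map is thus injective on $\mathcal G$, and a change of variables gives
$$E\big[1_{\mathcal G}\,e^{-s\langle x,f\rangle-s^2|f|^2/2}\det(I+s\nabla f)\big]\le1.$$
For $\|Q\|_F\le1/2$, the logarithmic series gives $\log\det(I+Q)\ge\operatorname{Tr}Q-\|Q\|_F^2$. Hence $E[1_{\mathcal G}e^{-s\Lambda(f)}]\le e^{3/8}$. Apply Markov's inequality for both signs of $s$. ∎

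**Proof of Theorem 2.** By scaling, take $\sigma=1$. Write $a\lesssim b$ if $a\le K^Cb$ for an absolute constant $C$. Taking traces in (8) shows that $n\le KN$, so $m\lesssim N$.

*Step 1: a typical event.* Replace $\Phi$, $P$, $R$ and $A$ by
$$X=\Phi\Sigma^{-1/2},\qquad \Sigma^{1/2}P\Sigma^{1/2},\qquad\Sigma^{1/2}R\Sigma^{1/2},\qquad\Sigma^{1/2}A,$$
keeping the last three names. In these coordinates $\|\cdot\|_S$ is Euclidean on the model space.

Let $O_hb=(\langle h,T_tb\rangle)_{t=1}^N$, so that $Y=O_xg+V$, and let $E_i=\partial_iX$. For $b$ in the span of $g$ and the model space,
$$\sum_i|O_{h_i}b|^2=N\|b\|_S^2,\quad \sum_iE_i^TE_i=NI,\quad\sum_iE_iE_i^T\preceq KNI,\quad\sum_i\partial_iY\,\partial_iY^T\preceq KI. \tag{11}$$

Let $g_\perp$ be the component of $g$ orthogonal to the model space. By Lemma 1, with probability at least $1-\delta/2$,
$$\|X\|+|Y|_*+\|x\|_S\lesssim\sqrt N,\qquad|O_xg_\perp|\lesssim\sqrt N\,\|g_\perp\|_S. \tag{12}$$

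Steps 2–5 concern one fixed $\eta$ and a number $\tau\lesssim1$, which is chosen in Step 6. Outside an event of probability $e^{-\tau}$, we have $|WV|_*\lesssim\sqrt N$. Fix such a $V$. Call $x$ *regular* if (12) holds and $\|R\|\le2K/N$.

*Step 2: bounds at a regular point.* Put
$$d=\hat\theta-g,\qquad\ell=\|d\|_S+\sqrt N\|R\|_F+N^{-1/2}.$$
Then $\|A\|^2\le\|R\|\lesssim1/N$, $\|A\|_F\lesssim\ell$ and $\ell\lesssim1$. Splitting $d$ along the model space and $g_\perp$ gives $|O_xd|\lesssim\sqrt N\|d\|_S$. Differentiating (3) yields
$$\partial_iA=RE_i^TW(I-XA)-AE_iA,\qquad \partial_i\hat\theta=RE_i^TW(V-O_xd)-AO_{h_i}d.$$

In the frequency domain, $\|a\star b\|_S\le|a|_*\|b\|_S$. Denoting the columns of $R$ by $R_j$, we therefore have
$$\sum_i|RE_i^Ta|^2=\sum_j\|a\star R_j\|_S^2\le|a|_*^2\|R\|_F^2.$$
By (11), the same sum is also at most $KN\|R\|^2|a|^2$. Use the first bound for $a=WV$, the second for $a=WO_xd$, and (11) for the other terms. The result is
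$$\sum_i\|\partial_iA\|_F^2+\sum_i\|\partial_i\hat\theta\|_S^2\lesssim\ell^2. \tag{13}$$

Next we bound the averaged matrix. All columns of $N\bar A$ are shifts of one sequence, whose norm is at most $\sum_t\|A_t\|_S\le\sqrt N\|A\|_F$. Hence
$$\sum_t\|\bar A_t\|_S^2\le\|A\|_F^2,\qquad\|\bar Aa\|_S\le N^{-1/2}|a|_*\|A\|_F. \tag{14}$$
The same holds for $\partial_iA$. By (11)–(14), the sequence $z=BY-g=d-\bar AY/2$ satisfies
$$\|z\|_S^2+\sum_i\|\partial_iz\|_S^2\lesssim\ell^2.$$

Let $f_\eta=N^{-1}Y\star z$. By (11), $\sum_i\|\partial_iY\star z\|_S^2\le KN\|z\|_S^2$. Therefore
$$\|f_\eta\|_S+\|\nabla f_\eta\|_F\lesssim\ell/\sqrt N. \tag{15}$$
Since $(\partial_iA)Y=\partial_i\hat\theta-A\partial_iY$, the same estimates give
$$\sum_i\|f_i^0\|_S^2\lesssim\ell^2/N. \tag{16}$$

*Step 3: concentration.* Move a regular $x$ by at most $\varrho\le1$. By (11), the quantities $X$, $|Y|_*$ and $O_xg_\perp$ change in norm by at most $\varrho\sqrt N$, $\varrho\sqrt{KN}$ and $\varrho\sqrt N\|g_\perp\|_S$, respectively.

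If $Q$ is the change in $X^TWX$, then $R$ becomes $(I+RQ)^{-1}R$, and $\|RQ\|\lesssim\varrho$. For $\varrho=K^{-C'}$ with $C'$ large, both $\|R\|$ and $\|R\|_F$ at most double. Step 2 then applies throughout the ball, with larger constants. By (13), the supremum of $\ell$ over the ball satisfies
$$\sup\ell\le2\ell(x)+K^C\varrho\sup\ell.$$
Increasing $C'$ gives $\sup\ell\le4\ell(x)$.

Divide the regular points into $O(K)$ sets according to the dyadic value of $\sqrt N\ell$. Apply Lemma 2 and (15) to each set. Outside an event of probability $O(K)e^{-\tau}$, regularity implies $|\Lambda(f_\eta)|\lesssim\ell/\sqrt N$. The field $f-f_\eta=N^{-1}Y\star g$ does not depend on $\eta$. Thus (7) gives
$$|\mathcal F-L-Z_0|\lesssim\ell/\sqrt N, \tag{17}$$
with the same random variable $Z_0$ for every $\eta$.

*Step 4: in case (i), the loss controls $\ell$.* Let $R_0=(I+NP)^{-1}P$ and $\Delta=X^TWX-NI$. The matrix $R_0$ is deterministic, $\|R_0\|\le1/N$, and
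$$(I+R_0\Delta)R=R_0,\qquad(I+R_0\Delta)^{-1}=I-R\Delta. \tag{18}$$
At regular points this gives
$$\|R\|_F\lesssim\|R_0\|_F,\qquad\|XR_0\|_F\lesssim\|RX^T\|_F\le K\|A\|_F.$$

We apply Lemma 1(b) twice. First, $XR_0$ has mean square $N\|R_0\|_F^2$ and is $N^{-1/2}$-Lipschitz in $x$. Second, let $V$ be random again and condition on $x$. Then $d$ is affine in the standardized noise, with mean square at least $\|A\|_F^2$ and Lipschitz constant at most $\sqrt K\|A\|$. So, outside an event of probability $4e^{-\tau}$, regularity implies
$$\sqrt N\|R\|_F\lesssim\|A\|_F+N^{-1/2}\lesssim\|d\|_S+N^{-1/2}.$$
Hence
$$\ell\lesssim\sqrt L+N^{-1/2}. \tag{19}$$

*Step 5: the estimated spectrum.* Replacing $S$ by $\hat S$ changes only the inner products in the second and fourth terms of (6). Each $\langle a,b\rangle$ changes by at most $\varepsilon\|a\|_S\|b\|_S$.

Since $\hat\theta=g+d$, the second term changes by a quantity independent of $\eta$, plus at most $\varepsilon\|d\|_S(2\|g\|_S+\|d\|_S)\lesssim\varepsilon\ell$. By (16), the fourth changes by at most $2\varepsilon\sqrt m\,(\sum_i\|f_i^0\|_S^2)^{1/2}\lesssim\varepsilon\ell$. Thus, for some $Z_1$ that is the same for every $\eta$,
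$$|\widehat{\mathcal F}-L-Z_1|\lesssim(N^{-1/2}+\varepsilon)\,\ell. \tag{20}$$

*Step 6: uniformity in $\eta$.* The entries of $NR_0(\eta)$ and $W(\eta)$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $nD$, with denominators positive on $\Omega$. Partition $\Omega$ according to the positions of these entries relative to a grid of spacing $\zeta=(KN)^{-C_1}$. By Lemma 1(d) and (8), there are at most $\exp(C_2K^2)$ cells, where $C_2$ depends only on $C_1$. Choose a deterministic representative in each cell.

Suppose that (12) holds, that $\eta\in\Omega_K$, and that $\eta'$ is its representative. The inverse in (18) has norm $\lesssim1$ at $\eta$. For $C_1$ large, a Neumann series therefore gives
$$\|R(\eta')-R(\eta)\|\le(KN)^C\zeta,$$
with $C$ independent of $C_1$. The matrices $A$ and $\partial_iA$ are polynomials in $R$, $W$, $X$ and $E_i$. By (6) and (14), the values of $\widehat{\mathcal F}$, $L$ and $\sqrt L$ also differ by at most $(KN)^C\zeta$. Choose the absolute constant $C_1$ so that all these differences are at most $1/N$. In particular, $x$ is regular for $\eta'$.

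Now take $\tau=C_3K^2$, with $C_3$ so large that the exceptional events of all representatives have total probability at most $\delta/2$. In case (i), (19) and (20) give, for all $\eta\in\Omega_K$,
$$|\widehat{\mathcal F}(\eta)-L(\eta)-Z_1|\le a\sqrt{L(\eta)}+a^2,\qquad a=K^C(N^{-1/2}+\varepsilon).$$
If $\widehat{\mathcal F}(\hat\eta)\le\widehat{\mathcal F}(\eta)+1/N$, it follows that
$$\big(\sqrt{L(\hat\eta)}-a/2\big)^2\le\big(\sqrt{L(\eta)}+a/2\big)^2+3a^2.$$
Hence $\sqrt{L(\hat\eta)}\le\sqrt{L(\eta)}+3a$, which proves (9). In case (ii), use $\ell\lesssim1$ in (20) to obtain (10). ∎

**Corollary 1.** Let Assumptions 1 and 2 hold, with $S$ known, $p$ fixed and $D=N^{O(1)}$. Let $V$ be zero-mean Gaussian. Suppose that, uniformly in $N$ and $\eta$, the gain $|G|$ is bounded, and $S$ and the eigenvalues of $\operatorname{Cov}V$ and $W(\eta)$ are bounded above and away from zero. The system and the noise covariance may change with $N$. Minimization is understood up to $o(1/N)$. With probability tending to one:

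(a) If $n=O(N)$, $K=\log^2N$ and $\hat\eta$ minimizes $\mathcal F$ over $\Omega_K$, then
$$\sqrt{L(\hat\eta)}\le\inf_{\Omega_K}\sqrt L+N^{-1/2}\log^CN.$$

(b) If $n\le\gamma N$ for a fixed $\gamma<1$ and $\hat\eta$ minimizes $\mathcal F$ over all of $\Omega$, then
$$\sqrt{L(\hat\eta)}\le\inf_\Omega\sqrt L+N^{-1/2+o(1)}.$$

**Proof.** Take $\delta=1/N$. Part (a) follows from Theorem 2 and Remark 2. For (b), use $R\preceq(\Phi^TW\Phi)^{-1}$ and Lemma 4 in the Appendix. They show that $\Omega_K=\Omega$ with probability tending to one, for $K=\exp(C\sqrt{\log N})$. ∎

*Remark 3.* In (b), $L(\hat\eta)/\inf_\Omega L\to1$ in probability whenever, for some $a>0$, $\inf_\Omega L\ge N^{-1+a}$ with probability tending to one. The benchmark knows the true system and picks the best kernel and weight for the realized data.

*Remark 4.* The derivative term in (4) can be simulated, in the manner of Girard (1989). Draw an independent input $u'$ with regression matrix $\Phi'$, and put
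$$A'=R\Phi'^TW(I-\Phi A)-A\Phi'A,\qquad\tilde\theta'=(A'-\overline{A'}/2)Y.$$
Given the data, the statistic
$$\frac{|Y|^2}N+\hat\theta^T\Sigma\hat\theta-\frac2N\sum_ty(t)\big[(\tilde\theta*u)(t)-(\tilde\theta'*u')(t)\big]$$
has mean $\mathcal F$, so it also satisfies (5). It needs only a few matrix products and convolutions.

## 4. COMPARISON WITH GCV, PRESS AND EB

### 4.1 Test Setting

Let $S=1$, $W=I$ and $n/N\to\gamma\in(0,\infty)$. Let $g$ be fixed, with finite support. Let $v$ be zero-mean stationary Gaussian, with absolutely summable autocovariance $r_v$ and a positive spectral density. Denote the output autocovariance by $r_y$.

With $H=\Phi A$ and $e=(I-H)Y$, the criteria are
$$\mathcal F_{\rm GCV}=\frac{|e|^2/N}{(1-\operatorname{Tr}H/N)^2},\qquad \mathcal F_{\rm PRESS}=\frac1N\sum_t\frac{e_t^2}{(1-H_{tt})^2},\qquad \mathcal F_{\rm EB}=\frac{Y^T(I-H)Y}{N\det(I-H)^{1/N}}.$$
Minimizing the last one maximizes the marginal likelihood jointly over the kernel and a white noise variance. All three are at least $|e|^2/N$.

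We first examine the DC kernels $P=cM/N$, where $M_{jk}=\rho^{|j-k|}$ and $|\rho|<1$ is fixed.

### 4.2 Results

**Lemma 3.** Let $b=\sum_{k\ne0}\rho^{|k|}r_y(k)$. Uniformly in $0\le c\le1/(4\gamma)$, up to remainders $c\,o_p(1)+c^2O_p(1)$,
$$L(c)-L(0)=-2c\,g^TMg,\qquad \mathcal F_{\rm GCV}(c)-\mathcal F_{\rm GCV}(0)=-2c\,(g^TMg+\gamma b). \tag{21}$$
PRESS has the same expansion as GCV, and EB has half the slope. The $O_p(1)$ bounds are uniform over bounded $|g|$.

**Proof.** Put $Z=\Phi M\Phi^T/N$, so that $I-H=(I+cZ)^{-1}$. The matrix $\Phi$ is a sum of $N+n-1$ matrices of norm one with independent standard Gaussian coefficients. By Wick's formula, a product of $2j$ factors $\Phi$ or $\Phi^T$, interleaved with bounded deterministic matrices, has expectation of norm $O(N^j)$. Hence $Y^TZ^jY/N$ for $j\le3$ and $((Z^2)_{tt})^2$ have bounded means. By the Cauchy–Schwarz inequality, so does $y(t)^2(Z^2)_{tt}$.

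Concentration of Gaussian quadratic forms gives $\max_t|Z_{tt}-\gamma|\to0$ and $|Y|^2/N\to r_y(0)$ in probability. We may therefore assume $H_{tt}\le cZ_{tt}\le2c\gamma\le1/2$.

For $z\ge0$, the first-order expansions of $(1+z)^{-2}$, $(1+z)^{-1}$ and $\log(1+z)$ have errors at most $3z^2$. With $q=Y^TZY/N$, the slope of GCV is thus $-2(q-\gamma r_y(0))$, with the stated remainders. The slope of EB is half of this.

For PRESS, use $0\le cZ_{tt}-H_{tt}\le\min\{c^2(Z^2)_{tt},2c\gamma\}$ to obtain
$$\frac1N\sum_te_t^2(cZ_{tt}-H_{tt})\le\frac{2c^2}N\sum_ty(t)^2(Z^2)_{tt}+\frac{4c\gamma}N|HY|^2=c^2O_p(1).$$
So $H_{tt}$ may be replaced by $c\gamma$, and PRESS has the slope of GCV.

To find the limit of $q$, write $q=\xi^TM\xi$ with $\xi=\Phi^TY/N$. Then $E\xi=g$, and Wick's formula gives
$$\operatorname{Cov}(\xi_j,\xi_k)=\frac{(N-|j-k|)_+}{N^2}\,r_y(j-k)+\frac1{N^2}\sum_{t,s}g_{s-t+j}\,g_{t-s+k}.$$
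The last term is $O(1/N)$ and vanishes outside a fixed finite set of pairs $(j,k)$. Hence
$$Eq\to g^TMg+\gamma\big(r_y(0)+b\big).$$
The derivative of $\xi$ in $(u,V)$ has norm at most $C(|Y|_*+\|\Phi\|)/N$, and $|\xi|\le\|\Phi\||Y|/N$. The Poincaré inequality and Lemma 1 show that $q$ and $g^TM\xi$ have variances $O(\log^3N/N)$. This proves the expansions of the criteria.

Finally, $\hat\theta=cM\xi-cM\Phi^THY/N$, and the last term has squared norm at most $c^4\|M\|\,Y^TZ^3Y/N$. This gives the expansion of $L$. ∎

**Theorem 3.** In the setting of Section 4.1, fix $0<\delta<1$.

(i) Let the noise be white, let $g=(1,-1,0,\dots)$, and let $1/(1+\gamma)<\rho<1$. There are $c_0,a>0$ such that, for all large $N$ and with probability at least $1-\delta$, GCV, PRESS and EB all select $c=0$ from $[0,c_0]$, although $L(0)\ge(1+a)L(c_0)$.

(ii) Let $r_v(1)\ne0$. There is $a>0$ such that, for each fixed $g$ with $|g|\le a$, for all large $N$ and with probability at least $1-\delta$, minimizers of GCV, PRESS and EB over the whole DC family have $L\ge a$. The same holds for minimizers up to $o(1)$. In contrast, tuning this family as in Corollary 1(a) gives $L=O_p(\log^CN/N)$.

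**Proof.** In (i), $g^TMg=2(1-\rho)>0$ and $b=-2\rho$, so $g^TMg+\gamma b<0$. The loss has negative slope at zero and all three criteria have positive slope. Choose $c_0$ small enough that the slopes dominate the remainders in Lemma 3 with the required probability.

In (ii), choose a small $\rho$ with the sign of $r_v(1)$, so that $\sum_{k\neq0}\rho^{|k|}r_v(k)>0$. This sum differs from $b$ by $O(|g|^2)$, and $r_y(0)=r_v(0)+|g|^2$. By Lemma 3 we can choose $c_0$, then $a_1>0$, and then a bound on $|g|$, such that with probability at least $1-\delta/2$ each criterion at $c_0$ is at most $|V|^2/N-3a_1$.

Any approximate minimizer, with error $d=\hat\theta-g$, then satisfies $|V-\Phi d|^2\le|V|^2-2a_1N$. Expanding the square gives
$$|\Phi^TV|\,|d|\ge a_1N.$$
Since $E|\Phi^TV|^2=nNr_v(0)$, Markov's inequality bounds $|d|$ away from zero outside a further event of probability $\delta/2$.

For the last claim, let $n_0\ge1$ bound the length of $g$. Take $\rho=0$ and $c=\alpha^{-n_0-1/2}$ in the DC kernel, and let $\alpha\to0$. Then $\hat\theta$ tends to the least squares estimate of order $n_0$, whose loss is $O_p(1/N)$. The limit of $N\|R\|$ is $1+o_p(1)$. Hence $\inf_{\Omega_K}L=O_p(1/N)$, and Corollary 1(a) applies. ∎

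### 4.3 Findings

The term $\gamma b$ in (21) explains both failures. A long model can fit serial correlation in the output without learning the system, and the three classical criteria do not correct for this. The term vanishes as $n/N\to0$, so it is absent from the fixed-order theory.

The system itself correlates the output, so white noise does not remove the problem. Theorem 3(i) uses a restricted range of $c$, but it suffices to rule out optimality of GCV or PRESS for arbitrary parameterizations when $n$ is proportional to $N$. Corollary 1 covers both examples.

## 5. CONCLUSION

With a Gaussian input of known spectrum on an extended window, the validation error of a regularized impulse response estimate can be estimated without bias from one output record. No knowledge of the disturbance is needed beyond its independence of the input. Under the conditions of Corollary 1, minimizing this estimate matches the oracle up to $N^{-1/2+o(1)}$ in root mean squared error.

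Feedback and non-Gaussian inputs are not covered. The remainder in Theorem 2 grows with the signal-to-noise ratio, and its exponent has not been optimized. The bounds do not give a loss ratio tending to one when the oracle loss is as small as $\log N/N$. No simulations were carried out.

## APPENDIX. AN AUXILIARY EXCITATION BOUND

This estimate is used only in Corollary 1(b). The smallest eigenvalue of $\Phi^T\Phi/N$ tends to zero for white input and $n$ proportional to $N$ (Onatski and Kargin, 2024), so a constant lower bound is impossible. The proof combines frequency localization with a net and small-ball argument of the kind used by Rudelson and Vershynin (2009).

**Lemma 4.** Let Assumption 1 hold, with $0<s_-\le S\le s_+$ and $n\le\gamma N$ for a fixed $\gamma\in(0,1)$. Then, for some constant $C$, $\Phi^T\Phi\succeq N\exp(-C\sqrt{\log N})\,I$ with probability tending to one.

**Proof.** Assume $s_-=1$ and, by adding columns, $n=\lfloor\gamma N\rfloor$. Let $J=\lceil C_0\sqrt{\log N}\rceil$. The constants $c,C$ below do not depend on $C_0$, and $N$ is large.

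*Localization.* Put $b=\lfloor(1-\gamma)N/(4J)\rfloor$, $l=J(b-1)$, $n'=n+l$ and $N'=N-l$. Then $N'\ge\kappa^3n'$ for a constant $\kappa>1$. Let $\Psi$ be the regression matrix with lags $1,\dots,n'$ and times $l+1,\dots,N$. By Lemma 1(a), we may assume $\|\Psi\|\le C\sqrt{N\log N}$.

Let $w$ be the $J$-fold convolution of the indicator of $\{0,\dots,b-1\}$, scaled so that $|w|=1$. Put $\omega_j=2\pi j/n'$ and $M=\lceil2n'/b\rceil\le CJ$. For $0<|j|\le n'/2$ we have $|\hat w(\omega_j)|^2\le n'(M/(4|j|))^{2J}$. Hence
$$\frac1{n'}\sum_{M<|j|\le n'/2}|\hat w(\omega_j)|^2\le e^{-2J}.$$
Let the window $\mathcal W_i$ consist of the indices within distance $M$ of $\pm i$ modulo $n'$.

Suppose that $|\theta|=1$ and $|\Phi\theta|^2\le Ne^{-2J}$. Convolve $\theta$ with the $2n'$ filters $w_t\cos(\omega_it)/\sqrt{n'}$ and $w_t\sin(\omega_it)/\sqrt{n'}$. Their squared gains sum to one at every frequency. The resulting vectors have total energy one, total energy at most $e^{-2J}$ outside their respective windows, and total output energy under $\Psi$ at most $|\Phi\theta|^2$. After normalization, one of them is a unit vector $\psi$ with $|\Psi\psi|^2\le2Ne^{-2J}$ and energy at most $2e^{-2J}$ outside its window $\mathcal W$.

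*Rounding.* Let $s=\sqrt Ne^{-J}$ and $\lambda=s\log N$. Set $\hat\psi(\omega_j)$ to zero outside $\mathcal W$. Inside, round its real and imaginary parts toward zero to multiples of $s$. This gives a real vector $z$ with $|z-\psi|\le C\sqrt Je^{-J}$. Consequently,
$$|\Psi z|\le\lambda,\qquad|z|_*\ge c\sqrt{N/J}\ge\lambda e^{J/2}. \tag{22}$$

*Counting.* Fix a lattice vector $z$ of this form with $|z|_*\ge\lambda e^{J/2}$. Let $\varphi=\log_+(|\hat z|/\lambda)$, and let $\mu$ be its mean over the circle. Szegő's inequality says that a positive Toeplitz determinant of order $N'$ is at least the $N'$-th power of the geometric mean of its symbol (Grenander and Szegő, 1958). Thus
$$\Pr\{|\Psi z|\le\lambda\}\le e^{1/2}\det\big(I+\lambda^{-2}\operatorname{Cov}\Psi z\big)^{-1/2}\le e^{1/2-N'\mu}. \tag{23}$$

For $\beta>0$, let $\mathcal P$ be the Poisson kernel of radius $\varrho=e^{-\beta/n'}$. Then
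$$\varphi\le\beta+\mathcal P*\varphi. \tag{24}$$
To see this, reflect the zeros of the polynomial $\hat z$ out of the open unit disc, which preserves its modulus on the circle. Then apply $\varrho|\zeta-a|\le|\varrho\zeta-a|$, valid for $|\zeta|=1\le|a|$, to each factor.

Taking $\beta=J/4$ in (24) at the maximum of $\varphi$ gives $n'\mu\ge cJ^2$. Next take a constant $\beta$ with $\coth(\beta/2)\le\kappa$. Since $\sum_j\mathcal P(\omega_j-\omega)\le n'\coth(\beta/2)$, summing (24) gives
$$\sum_{j\in\mathcal W}\varphi(\omega_j)\le CJ+\kappa n'\mu.$$
With $N'\ge\kappa^3n'$, these two bounds show that (23) is at most
$$e^{CJ-cJ^2}\prod_{j\in\mathcal W}\max\{1,|\hat z(\omega_j)|/\lambda\}^{-\kappa}.$$
Each real lattice coordinate carries exponent $\kappa>1$, and each conjugate pair carries exponent $2\kappa>2$. The product therefore sums over the lattice to at most $(C\lambda/s)^{|\mathcal W|}$.

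Summing over windows, the probability that some lattice vector satisfies (22) is at most $N(C\log N)^{CJ}e^{-cJ^2}$. This tends to zero when $C_0$ is large. ∎
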